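\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{prob}[defi]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\wh}{\widehat}

\begin{document}

\title[Robust consumption, investment and reinsurance]{Robust consumption, investment and reinsurance for recursive preferences: a corrected theorem and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the robust consumption, investment and reinsurance problem of an insurer with Epstein--Zin utility and a terminal liability, posed by Dadzie, Kuissi-Kamdem and Ndengo. Their main theorem is false as printed: whenever its hypothesis holds, the stated value lies strictly below the true value and the stated consumption is not optimal. We prove the corrected theorem, both for their admissible class and for a larger one, on which the only hypothesis is that initial net wealth is positive. The proof consists of one application of It\^o's formula and a short stopping lemma. It needs no forward-backward system and no martingale property of the stochastic integral in It\^o's formula.
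\end{abstract}

\maketitle

\section{Introduction}

An insurer must decide how much to pay out, how much to invest and how much underwriting risk to keep. The recursive utility of \cite{EZ,DE} lets these decisions depend separately on risk aversion $\gamma$ and on the elasticity of intertemporal substitution (EIS) $\psi$. Robust control \cite{HS,Mae} adds an adversary who may distort the model at a cost. Dadzie, Kuissi-Kamdem and Ndengo \cite{DKN} combine the two for an insurer with a terminal liability. Adapting the method of \cite{HIM,Xing}, they derive closed-form strategies and a closed-form value from a coupled forward-backward stochastic differential equation (FBSDE). This is their main result, \cite[Thm.~3.5]{DKN}.

Without ambiguity, problems of this kind have been solved by utility gradients \cite{SS}, dynamic programming \cite{KSS}, backward equations \cite{Xing} and duality \cite{MX}. Maenhout \cite{Mae} observed that homothetic ambiguity aversion $\Phi$ acts by replacing $\gamma$ with $\gamma+\Phi$. The closest robust verification theorem known to us is that of Pu and Zhang \cite{PZ}, which Guo, Li and Zhou \cite{GLZ} apply to an insurer. These two papers allow a stochastic factor, which is absent here. Their verification theorem concerns feedback strategies, rests on the generalised Skiadas lemma \cite[Thm.~A.2]{KSS}, and assumes that a certain stochastic integral is a true martingale for every pair of controls. They also scale the penalty by the value function, whereas \cite{DKN} scale it by the utility of the strategy in use.

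The aim of the present paper is a simpler proof of the main theorem of \cite{DKN}. That theorem turns out to be false, so its printed formulas cannot be proved. We refute them for every choice of parameters that satisfies its hypothesis (Proposition~\ref{prop:printed}), and we prove the correct solution of the same problem (Theorem~\ref{thm:main} and Proposition~\ref{prop:printed}$(i)$). The worst-case distortion and the ratio of investment to retention found in \cite{DKN} are right. The consumption, the size of the positions and the value have to be changed.

The corrected formulas have the form that \cite{SS,Mae} lead one to expect, and our contribution to them is the short verification. To compare a utility process with the candidate value, we stop their difference when it reaches zero. Both processes are negative, so only the lower of the two needs an integrable bound. In one direction the definition of utility supplies that bound. In the other, we leave an extra amount $\varepsilon$ in the bank account, which makes the candidate value bounded. The two devices have earlier sources. The stopping lemma is a bare form of the comparison arguments in \cite{KSS,Xing}. Shifting wealth goes back to Davis and Norman \cite{DN}, and was developed by Herdegen, Hobson and Jerome for additive \cite{HHJ1} and Epstein--Zin \cite{HHJ2} utility. Used together, they remove the FBSDE, the class (D) restriction on strategies and the separate martingale argument at the optimum in \cite{DKN}, as well as the martingale and integrability hypotheses of \cite{PZ}. We rely only on standard stochastic calculus.

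Section~\ref{sec:model} recalls the model. Section~\ref{sec:solution} states the solution and compares it with that of \cite{DKN}. Section~\ref{sec:num} gives a numerical example and Section~\ref{sec:concl} concludes. The proofs are in the appendices, that of the main theorem in Appendix~\ref{app:main}. All references to \cite{DKN} are to the arXiv version of November 2025; we make no claim about the journal version.

\section{Model and problem formulation}\label{sec:model}

\subsection{Probability setting and net wealth of the insurer}
Fix $T>0$. Let $B=(W,W^{re})\tr$ be a two-dimensional Brownian motion under $\mathbb{P}$, with augmented natural filtration $(\mathcal{F}_t)_{t\le T}$. Martingales under any equivalent measure are taken in their continuous versions.

The bank account earns the rate $r$. The stock has excess return $\mu$ and volatility $\sigma\ne0$, and is driven by $W$. Claims have mean rate $\kappa\zeta$ and variance rate $\kappa\beta$, where $\kappa,\zeta,\beta>0$. They are driven by $\rho^SW+\rho^{re}W^{re}$, where $(\rho^S)^2+(\rho^{re})^2=1$ and $\rho^{re}\neq0$. The safety loadings are $\nu^{in}<\nu^{re}$. The insurer consumes at rate $c$, holds the amount $\pi^S$ in the stock and retains the proportion $\pi^{re}$ of claims. Put
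\[
\Sigma:=\begin{pmatrix}\sigma&0\\ \varrho&\sqrt{\kappa\beta}\rho^{re}\end{pmatrix},\qquad
\eta:=\Sigma^{-1}\begin{pmatrix}\mu\\ \nu^{re}\kappa\zeta\end{pmatrix},\qquad
\pi\tr:=(\pi^S,\pi^{re})\Sigma .
\]
The claim dynamics give $\varrho=\sqrt{\kappa\beta}\rho^S$, while \cite{DKN} print $\varrho=\rho^S$. Our results hold for either choice.

A \emph{strategy} is a progressively measurable pair $(c,\pi)$ with $c\ge0$ and $\int_0^T(c_t+\|\pi_t\|^2)\dd t<\infty$ a.s. Its self-financing wealth \cite[(2.6)]{DKN} solves
\begin{equation}\label{eq:wealth}
\dd X_t=(rX_t-c_t)\dd t+\pi_t\tr(\eta\,\dd t+\dd B_t),
\end{equation}
with $X_0=x+(\nu^{in}-\nu^{re})\kappa\zeta\int_0^Te^{-rs}\dd s$, where $x$ is the endowment. A constant liability $G\in\mathbb{R}$ is due at $T$. The \emph{net wealth}
\[
N_t:=X_t-e^{-r(T-t)}G
\]
also solves \eqref{eq:wealth}, with initial value $w:=X_0-e^{-rT}G$.

\subsection{The problem of the ambiguity-averse insurer}
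As in \cite{DKN}, let $\gamma>1$, $\psi>1$, $\delta>0$ and $\Phi\ge0$. Write
\[
p:=1-\frac1\psi\in(0,1),\qquad \theta:=\frac{1-\gamma}{p}<0,\qquad R:=\gamma+\Phi .
\]
A \emph{distortion} is a predictable $\mathbb{R}^2$-valued process $\xi$ with $\E\exp(\int_0^T\|\xi_t\|^2\dd t)<\infty$. It defines the probability measure $\Q^\xi$ with density $\mathcal{E}(-\int\xi\tr\dd B)_T$, under which $B^\xi:=B+\int_0^\cdot\xi_t\dd t$ is a Brownian motion. We write $\E^\xi_t$ for $\E^{\Q^\xi}[\,\cdot\,|\mathcal{F}_t]$. If $\Phi=0$, the adversary may only choose $\xi=0$, and every fraction with denominator $2\Phi$ is read as zero.

The bequest utility is $h(y):=e^{-\delta\theta T}y^{1-\gamma}/(1-\gamma)$. The sum of the Epstein--Zin aggregator and the penalty is
\[
F_t(y):=\frac{\delta e^{-\delta t}}{p}\,c_t^{\,p}\big((1-\gamma)y\big)^{1-1/\theta}+\frac{\|\xi_t\|^2}{2\Phi}(1-\gamma)y,\qquad y\le0,
\]
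and we set $F_t(y):=0$ for $y>0$. Thus $F_t$ is \emph{non-negative and non-increasing}. Since $1-1/\theta>1$, it is Lipschitz on $[-n,\infty)$ with constant $K_n(c_t^{\,p}+\|\xi_t\|^2)$, for some $K_n\in(0,\infty)$.

The set $\mathcal{A}_a$ of \cite[(2.15)]{DKN} consists of the pairs $(c,\xi)$ with $\E^\xi[\Lambda^{c,\xi}]<\infty$, where
\[
\Lambda^{c,\xi}:=\exp\Big(\int_0^T\|\xi_t\|^2\dd t\Big)+\int_0^Tc_t^{\,p}\,\dd t+c_T^{1-\gamma}\exp\Big(\int_0^T\frac{\|\xi_t\|^2}{2\Phi}\dd t\Big).
\]
The \emph{utility} of such a pair is a continuous adapted process $V=V^{c,\xi}\le0$ satisfying
\begin{equation}\label{eq:utility}
V_t=\E^\xi_t\Big[h(c_T)+\int_t^TF_s(V_s)\dd s\Big],\qquad 0\le t\le T.
\end{equation}
Two facts can be read off from this equation:
\begin{equation}\label{eq:facts}
V\text{ has drift }-F_t(V_t)\text{ under }\Q^\xi,\qquad\text{and}\qquad |V_t|\le\E^\xi_t|h(c_T)| .
\end{equation}
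In particular, $V$ is of class (D) under $\Q^\xi$. The next result, which corresponds to \cite[Prop.~2.1]{DKN} and \cite[Prop.~2.2]{Xing}, serves only to make the problem well defined.

\begin{prop}\label{prop:exist}
For each $(c,\xi)\in\mathcal{A}_a$ there is exactly one utility process $V^{c,\xi}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:exist}.
\end{proof}

\begin{defi}
The set $\mathcal{A}$ of admissible triples consists of those $(c,\pi,\xi)$ for which $(c,\pi)$ is a strategy, $N\ge0$, $c_T=N_T$ and $(c,\xi)\in\mathcal{A}_a$.
\end{defi}

\begin{prob}\label{prob}
Compute
\[
\mathcal{V}:=\sup_{(c,\pi)}\ \inf_{\xi:\,(c,\pi,\xi)\in\mathcal{A}}V_0^{c,\xi},
\]
where $(c,\pi)$ ranges over the strategies that occur in an admissible triple, and find an optimal triple.
\end{prob}

In \cite{DKN} the same problem is posed on a class $\mathcal{A}^{AAI}$, which is defined through an auxiliary backward equation. We treat that class in Proposition~\ref{prop:printed}.

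\section{Solution to the insurer's optimisation problem}\label{sec:solution}

Define
\[
m:=\delta\psi-(\psi-1)\Big(r+\frac{\|\eta\|^2}{2R}\Big),\quad
a(t):=e^{-m(T-t)}+\delta^\psi\!\int_0^{T-t}\!e^{-ms}\dd s,\quad
\lambda(t):=\frac{\delta^\psi}{a(t)} .
\]
Then $a>0$, $a(T)=1$ and $a'/a=m-\lambda$. The candidate value at net wealth $y>0$ is
\[
v(t,y):=\frac{e^{-\delta\theta t}}{1-\gamma}\big(a(t)^{1/(\psi-1)}y\big)^{1-\gamma}.
\]
It is negative and increasing in $y$, and $v(T,\cdot)=h$. The candidate rules are $c=\lambda N$ and $\pi=N\eta/R$. Under these rules \eqref{eq:wealth} is linear, and net wealth equals
\begin{equation}\label{eq:Nhat}
\wh N_t:=w\,\frac{a(t)}{a(0)}\,e^{-mt}\,\Pi_t,\qquad
\Pi_t:=\exp\Big(\Big(r+\frac{2R-1}{2R^2}\|\eta\|^2\Big)t+\frac{\eta\tr B_t}{R}\Big).
\end{equation}

\begin{assum}\label{ass}
$w>0$.
\end{assum}

\begin{remark}
This assumption is necessary for $\mathcal{A}\ne\emptyset$. For an admissible triple, $e^{-rt}N_t$ is a non-negative local supermartingale under $\Q^\eta$, hence a supermartingale, and $N_T>0$ a.s.
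\end{remark}

The following is the corrected form of \cite[Thm.~3.5]{DKN}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, put
\begin{equation}\label{eq:opt}
\wh c_t:=\lambda(t)\wh N_t\quad(t<T),\qquad \wh c_T:=\wh N_T,\qquad
\wh\pi_t:=\frac{\wh N_t}{R}\,\eta,\qquad \wh\xi:=\frac{\Phi}{R}\,\eta .
\end{equation}
\begin{itemize}
\item[$(i)$] The triple $(\wh c,\wh\pi,\wh\xi)$ is admissible and is a saddle point: if $(c,\pi,\wh\xi)\in\mathcal{A}$ and $(\wh c,\wh\pi,\xi)\in\mathcal{A}$, then
\[
V_0^{c,\wh\xi}\le V_0^{\wh c,\wh\xi}=v(0,w)\le V_0^{\wh c,\xi}.
\]
\item[$(ii)$] It solves Problem~\ref{prob}, and
\[
\mathcal{V}=v(0,w)=\frac{1}{1-\gamma}\big(a(0)^{1/(\psi-1)}w\big)^{1-\gamma}.
\]
\item[$(iii)$] If $(c,\pi,\wh\xi)\in\mathcal{A}$ and $V_0^{c,\wh\xi}=\mathcal{V}$, then $(c,\pi)=(\wh c,\wh\pi)$ holds $\dd t\otimes\dd\mathbb{P}$-a.e.
\end{itemize}
\end{thm}

\begin{remark}
Put $\Theta:=\sigma\nu^{re}\kappa\zeta-\varrho\mu$. Inverting $\Sigma$ gives the optimal investment and retention
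\[
\wh\pi^S_t=\frac{\mu\kappa\beta(\rho^{re})^2-\varrho\,\Theta}{\kappa\beta\sigma^2(\rho^{re})^2}\,\frac{\wh N_t}{R},\qquad
\wh\pi^{re}_t=\frac{\Theta}{\kappa\beta\sigma(\rho^{re})^2}\,\frac{\wh N_t}{R}.
\]
For $\varrho=\rho^S$ these are the expressions in \cite[(3.14)]{DKN}, with their process $\varGamma$ replaced by $\wh N/R$. The retention is positive exactly when $\Theta/\sigma>0$.
\end{remark}

Theorem~\ref{thm:main} follows from two lemmas. All three are proved in Appendix~\ref{app:main}.

\begin{lemm}\label{lem:stop}
Let $\Q\sim\mathbb{P}$ and let $\tau\le T$ be a stopping time. Let $\dd D_t=\chi_t\dd t+\dd M_t$, where $M$ is a continuous local $\Q$-martingale. Suppose that $D^+$ is of class (D) under $\Q$, and that $\chi_t\ge0$ whenever $t<\tau$ and $D_t>0$. Then $D_{t\wedge\tau}\le\E^{\Q}_t[D_\tau^+]$ for all $t\le T$.
\end{lemm}

Set $I(z):=z-1-(z^p-1)/p$ for $z\ge0$. By strict concavity of $z^p$, we have $I(z)\ge0$, with equality only at $z=1$.

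\begin{lemm}\label{lem:ito}
Let $(c,\pi)$ be a strategy, $\xi$ a distortion, and $N$ a strictly positive solution of \eqref{eq:wealth} with any initial value. Put $u:=\pi/N-\eta/R$ and $z:=c/(\lambda N)$. Under $\Q^\xi$, the process $U_t:=v(t,N_t)$ has drift $-F_t(U_t)+(1-\gamma)U_t\Delta_t$, where
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\|\xi-\wh\xi\|^2}{2\Phi}-u\tr(\xi-\wh\xi)-\frac\gamma2\|u\|^2-\lambda I(z).
\end{equation}
In particular, $\Delta\ge0$ where $u=0$ and $z=1$, and $\Delta\le0$ where $\xi=\wh\xi$.
\end{lemm}

We now turn to the statement printed in \cite{DKN}. Its constants $r_m$ and $\widetilde x$ can be written as
\begin{gather*}
r_m=b-\delta^\psi+\frac{\Phi\|\eta\|^2}{R^2},\qquad \widetilde x=\frac{w}{\ell(T)},\\
\text{where}\quad b:=\frac{m-\delta^\psi}{\psi-1},\qquad \ell(s):=1+b\int_0^se^{r_my}\dd y .
\end{gather*}
Its hypothesis \cite[Assumption~3.3]{DKN} reads $\widetilde x>0$, $\Theta/\sigma>0$ and $b>0$, and therefore implies $w>0$. It asserts that the value is $\widetilde x^{1-\gamma}/(1-\gamma)$, attained with the distortion $\wh\xi$ and the consumption
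\[
c^\circ_t:=\delta^\psi\,\widetilde x\,e^{r_mt}\,\Pi_t .
\]
The class $\mathcal{A}^{AAI}$ of \cite[Def.~2.2]{DKN} is obtained from $\mathcal{A}$ by replacing the condition $N\ge0$ with two others: $P_t:=X_t+e^{rt}Y_t$ is strictly positive, and $P^{1-\gamma}$ is of class (D) under $\mathbb{P}$. Here $(Y,Z)$ solves \cite[(2.18)]{DKN} with the generator \cite[(3.8)]{DKN}, that is,
\begin{equation}\label{eq:Y}
\dd Y_t=be^{-rt}P_t\,\dd t+Z_t\tr(\eta\,\dd t+\dd B_t),\qquad Y_T=-e^{-rT}G .
\end{equation}
We understand solutions in the usual sense, with $(\int_0^T\|Z_t\|^2\dd t)^{1/2}\in L^q(\mathbb{P})$ for some $q>1$.

\begin{prop}\label{prop:printed}
Suppose that $w>0$ and $b>0$, as is the case under \cite[Assumption~3.3]{DKN}.
\begin{itemize}
\item[$(i)$] We have $\mathcal{A}^{AAI}\subset\mathcal{A}$, and Theorem~\ref{thm:main} remains true with $\mathcal{A}^{AAI}$ in place of $\mathcal{A}$.
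\item[$(ii)$] We have $\widetilde x^{1-\gamma}/(1-\gamma)<\mathcal{V}$, and no admissible triple with distortion $\wh\xi$ and consumption rate $c^\circ$ attains $\mathcal{V}$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:printed}.
\end{proof}

\begin{remark}
The main gap is in \cite[Lemma~3.9]{DKN}. Equation \eqref{eq:Y} contains the controlled wealth, so $Y_0$ depends on the strategy. That lemma uses the $Y_0$ of the candidate to bound the utility of every strategy. Separately, the forward drift in \cite[(3.10)]{DKN} has $\|\eta\|^2/R$ where substitution gives $\gamma\|\eta\|^2/R^2$. Repairing this replaces $r_m$ by $b-\delta^\psi$. It does not rescue the theorem, since the proof of $(ii)$ uses only $r_m\ge b-\delta^\psi$. In the excluded case $b=0$ we have $a\equiv\ell\equiv1$, and the printed value is correct.
\end{remark}

\begin{remark}
One might instead define $\mathcal{A}^{AAI}$ with $Y$ frozen at the process in \cite[(3.13)]{DKN}. Then $P_t=N_t-\widetilde x(\ell(T)-\ell(t))\Pi_t$, and the printed theorem is still false. Indeed, $a(t)e^{-mt}$ is decreasing and $\ell\ge1$. For $N=\wh N$, the ratio $P_t/\Pi_t$ is therefore bounded below by a positive constant as soon as
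\begin{equation}\label{eq:frozen}
\frac{e^{-mT}}{a(0)}+\frac1{\ell(T)}>1,
\end{equation}
which holds for all small $T$. In that case $(\wh c,\wh\pi)$ is admissible in this sense too, and it guarantees $v(0,w)>\widetilde x^{1-\gamma}/(1-\gamma)$.
\end{remark}

\section{Numerical illustration}\label{sec:num}

Take $\varrho=\rho^S$ and the parameters of \cite[Table~1]{DKN}: $r=0.05$, $\mu=0.04$, $\sigma=0.25$, $\delta=0.08$, $\gamma=5$, $\psi=1.5$, $\Phi=2$, $T=10$, $x=G=500$, $\kappa=1.5$, $\zeta=\beta=1$, $\rho^S=-1/2$, $\rho^{re}=\sqrt3/2$, $\nu^{in}=0.2$ and $\nu^{re}=0.5$. Then $w\approx193.2$ and
\[
m\approx0.0722,\quad b\approx0.0992,\quad r_m\approx0.1026,\quad a(0)\approx0.647,\quad \ell(T)\approx2.730 .
\]
The hypothesis of \cite{DKN} holds. So does \eqref{eq:frozen}, whose left side is about $1.12$. Table~\ref{tab} compares the two solutions.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
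\hline
 & \cite[Thm.~3.5]{DKN} & Theorem~\ref{thm:main}\\
\hline
Certainty equivalent $((1-\gamma)\mathcal{V})^{1/(1-\gamma)}$ & $70.8$ & $80.8$\\
Consumption rate at time $0$ & $1.60$ & $6.76$\\
\hline
\end{tabular}
\medskip
\caption{The printed and the corrected solution.}\label{tab}
\end{table}

The correction also reverses a comparative static. For $\eta\neq0$, the constant $m$ is strictly increasing in $R$, and $a(0)$ is strictly decreasing in $m$. Hence $\wh c_0=\delta^\psi w/a(0)$ increases with both risk aversion and ambiguity aversion, whereas \cite{DKN} report that it decreases with risk aversion.

\section{Conclusion}\label{sec:concl}

Once the discounted liability is subtracted from wealth, the problem of \cite{DKN} is homothetic. The insurer holds risk exposures proportional to net wealth and consumes it at the deterministic rate $\delta^\psi/a(t)$, while the adversary applies a constant distortion. Both saddle-point inequalities follow from the signs in \eqref{eq:Delta} and the monotonicity of $F$. The resulting formulas replace those of \cite[Thm.~3.5]{DKN} throughout the range of that theorem, and on $\mathcal{A}$ they hold whenever an admissible triple exists.

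\appendix

\section{Proof of Proposition~\ref{prop:exist}}\label{app:exist}

We truncate, in the spirit of \cite{Xing}, and use Lemma~\ref{lem:stop}, whose proof is independent of this appendix. All expectations are under $\Q^\xi$.

Let $V$ and $V'$ be class (D) solutions of \eqref{eq:utility} with terminal values $V_T\le V'_T$ in place of $h(c_T)$. The drift $F(V')-F(V)$ of $V-V'$ is non-negative where $V>V'$. Lemma~\ref{lem:stop} gives $V\le V'$, and uniqueness follows.

For existence, put $H:=h(c_T)$ and $A_t:=\int_0^t(c_s^{\,p}+\|\xi_s\|^2)\dd s$, and let
\[
\tau_n:=\inf\{t:A_t+\E_t|H|\ge n\}\wedge T,\qquad H^n:=H\mathbf{1}_{\{\tau_n=T\}}\in[-n,0].
\]
On bounded continuous adapted processes, consider the map
\[
V\longmapsto\Big(\E_t\Big[H^n+\int_{t\wedge\tau_n}^{\tau_n}F_s\big(V_s\vee(-n)\big)\dd s\Big]\Big)_{t\le T}.
\]
It is a contraction for the complete norm $\|\sup_te^{2K_nA_{t\wedge\tau_n}}|V_t|\|_{L^\infty}$, because
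\[
\int_{t\wedge\tau_n}^{\tau_n}K_ne^{-2K_nA_s}\dd A_s\le\tfrac12e^{-2K_nA_{t\wedge\tau_n}}.
\]
Its fixed point $V^n$ satisfies $V^n_t\ge\E_t[H^n]\ge-n$, and vanishes on $[\tau_n,T]$ when $\tau_n<T$. As $F(0)=0$, it solves \eqref{eq:utility} with terminal value $H^n$.

By comparison, $0\ge V^n_t\ge V^{n+1}_t\ge\E_t[H]$. Thus $V^n$ decreases to a limit $V$, while $F(V^n)\uparrow F(V)$ and $H^n\downarrow H$. Moreover, $\E\int_0^TF_s(V^n_s)\dd s\le\E|H|$. By monotone convergence $V$ satisfies \eqref{eq:utility}, whose right side provides a continuous version. \qed

\section{Proof of Lemmas~\ref{lem:stop} and~\ref{lem:ito}, and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
By stopping $D$ at $\tau$, we may assume $\tau=T$. Let
\[
\tau':=\inf\{s\ge t:D_s\le0\}\wedge T,\qquad \tau'_j:=\tau'\wedge\inf\{s\ge t:|M_s-M_t|\ge j\}.
\]
The drift is non-negative on $[t,\tau')$, so $D_t\le\E^{\Q}_t[D^+_{\tau'_j}]$. By the class (D) property, letting $j\to\infty$ gives $D_t\le\E^{\Q}_t[D^+_{\tau'}]$. Finally $D^+_{\tau'}\le D_T^+$, since $D_{\tau'}\le0$ when $\tau'<T$.
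\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
Apply It\^o's formula under $\Q^\xi$, add $F(U)$ to the drift of $U$, and divide by $(1-\gamma)U>0$. The result is
\begin{multline*}
\Big[r-\frac\delta p+\frac{m-\lambda}{\psi-1}\Big]
+\Big[\frac{\delta a^{-1/\psi}}{p}\Big(\frac cN\Big)^p-\frac cN\Big]\\
+\Big[\frac{\pi\tr(\eta-\xi)}{N}-\frac\gamma2\frac{\|\pi\|^2}{N^2}+\frac{\|\xi\|^2}{2\Phi}\Big].
\end{multline*}
By the definition of $m$, the first bracket equals $-\|\eta\|^2/(2R)-\lambda/(\psi-1)$. Since $\delta a^{-1/\psi}=\lambda^{1-p}$, the second equals $\lambda(z^p/p-z)=\lambda/(\psi-1)-\lambda I(z)$. Expanded around $(\pi/N,\xi)=(\eta/R,\wh\xi)$, the third equals
\[
\frac{\|\eta\|^2}{2R}+\frac{\|\xi-\wh\xi\|^2}{2\Phi}-u\tr(\xi-\wh\xi)-\frac\gamma2\|u\|^2 .
\]
The three add up to $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The distortion $\wh\xi$ is constant. By \eqref{eq:Nhat}, $\wh N$ is positive and $\sup_t\wh N_t^{\,q}$ is integrable under $\mathbb{P}$ and $\Q^{\wh\xi}$ for every real $q$. Hence the triple \eqref{eq:opt} is admissible.

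\smallskip
\textit{Step 1:} (The lower bound). Let $(\wh c,\wh\pi,\xi)\in\mathcal{A}$. Put $V:=V^{\wh c,\xi}$, $U_t:=v(t,\wh N_t)$ and $D:=U-V$. By \eqref{eq:facts} and Lemma~\ref{lem:ito}, the drift of $D$ under $\Q^\xi$ is
\begin{equation}\label{eq:drift}
F(V)-F(U)+(1-\gamma)U\Delta .
\end{equation}
Here $\Delta\ge0$ and $F$ is non-increasing, so the drift is non-negative where $D>0$. Also $D_T=0$, and $D^+\le|V|$ is of class (D). Lemma~\ref{lem:stop} gives $v(0,w)\le V_0^{\wh c,\xi}$.

\smallskip
\textit{Step 2:} (The upper bound). Let $(c,\pi,\xi)\in\mathcal{A}$, with $\xi=\wh\xi$ up to a stopping time $\tau\le T$, and let $\varepsilon>0$. The process $N_t+\varepsilon e^{rt}$ solves \eqref{eq:wealth} with the same $(c,\pi)$. Put $V:=V^{c,\xi}$, $U_t:=v(t,N_t+\varepsilon e^{rt})$ and $D:=V-U$. Then
\[
D_T\le0\qquad\text{and}\qquad D^+\le|U|\le C_\varepsilon:=\max_{t\le T}|v(t,\varepsilon e^{rt})| .
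\]
The drift of $D$ is the negative of \eqref{eq:drift}. Before $\tau$ we have $\Delta\le0$, so this drift is non-negative where $D>0$. Lemma~\ref{lem:stop} gives
\begin{equation}\label{eq:upper}
D_{t\wedge\tau}\le C_\varepsilon\,\Q^\xi(\tau<T\,|\,\mathcal{F}_t).
\end{equation}
Taking $\tau=T$, $t=0$ and $\varepsilon\downarrow0$ yields $V_0^{c,\wh\xi}\le v(0,w)$. Both steps apply to $(\wh c,\wh\pi,\wh\xi)$, so $V_0^{\wh c,\wh\xi}=v(0,w)$. This proves $(i)$.

\smallskip
\textit{Step 3:} (The value). Step 1 gives $\mathcal{V}\ge v(0,w)$. For the converse we must allow for strategies that are admissible with some distortion but not with $\wh\xi$. Let $(c,\pi,\xi)\in\mathcal{A}$ and $L_t:=\E^\xi_t[\Lambda^{c,\xi}]$. For $n>L_0$ put
\[
\tau_n:=\inf\{t:L_t\ge n\}\wedge T,\qquad \xi^n:=\wh\xi\,\mathbf{1}_{[0,\tau_n]}+\xi\,\mathbf{1}_{(\tau_n,T]} .
\]
Since $\|\xi^n\|^2\le\|\wh\xi\|^2+\|\xi\|^2$, the process $\xi^n$ is a distortion and $\Lambda^{c,\xi^n}$ is at most a constant times $\Lambda^{c,\xi}$. By Bayes' rule, $\E^{\xi^n}[\Lambda^{c,\xi}]=\E^{\wh\xi}[L_{\tau_n}]\le n$. Hence $(c,\pi,\xi^n)\in\mathcal{A}$. As $\Q^{\xi^n}=\Q^{\wh\xi}$ on $\mathcal{F}_{\tau_n}$, inequality \eqref{eq:upper} gives
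\[
V_0^{c,\xi^n}\le v(0,w+\varepsilon)+C_\varepsilon\,\Q^{\wh\xi}(\tau_n<T).
\]
The paths of $L$ are bounded, so the last term tends to zero as $n\to\infty$. Letting $\varepsilon\downarrow0$ afterwards proves $(ii)$.

\smallskip
\textit{Step 4:} (Uniqueness). Let $(c,\pi)$ be as in $(iii)$ and $V:=V^{c,\wh\xi}$. By \eqref{eq:upper} with $\tau=T$ and continuity, almost surely $V_t\le v(t,N_t+\varepsilon e^{rt})$ for all $t$ and $\varepsilon$. Since $v(t,0+)=-\infty$, this forces $N>0$. With $U_t:=v(t,N_t)$, the process $D:=U-V$ is non-negative, starts at $0$ and has drift \eqref{eq:drift} with $\Delta\le0$. By the local Lipschitz bound, $F(V)-F(U)=\Upsilon D$ for a process $\Upsilon\ge0$ with integrable paths. Put $J_t:=\exp(-\int_0^t\Upsilon_s\dd s)$. Then
\[
J_tD_t+\int_0^tJ_s(1-\gamma)U_s|\Delta_s|\,\dd s
\]
is a non-negative local $\Q^{\wh\xi}$-martingale starting at $0$, so it vanishes. Thus $\Delta=0$ a.e., which means $\pi=N\eta/R$ and $c=\lambda N$ a.e. It follows that $N=\wh N$, and $(iii)$ is proved.
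\end{proof}

\section{Proof of Proposition~\ref{prop:printed}}\label{app:printed}

\textit{Step 1:} (The inclusion). Take a triple in $\mathcal{A}^{AAI}$. The density of $\Q^\eta$ has moments of all orders. By the H\"older and Burkholder--Davis--Gundy inequalities, $\int Z\tr\dd B^\eta$ is therefore a $\Q^\eta$-martingale. Since $bP>0$, equation \eqref{eq:Y} gives $Y_t\le-e^{-rT}G-\int_t^TZ_s\tr\dd B_s^\eta$. Conditioning on $\mathcal{F}_t$ yields $Y_t\le-e^{-rT}G$, that is, $N_t\ge P_t>0$. So the triple lies in $\mathcal{A}$.

\smallskip
\textit{Step 2:} (The optimiser lies in $\mathcal{A}^{AAI}$). Let $g$ solve $g'=(b+\lambda)g-\lambda$ with $g(T)=1$. The function $g(t)\exp(-\int_0^t(b+\lambda(s))\dd s)$ is decreasing and is positive at $T$, so $g>0$. Put
\[
Y_t:=-e^{-rT}G+(g(t)-1)e^{-rt}\wh N_t,\qquad Z_t:=(g(t)-1)e^{-rt}\wh\pi_t .
\]
Then $P=g\wh N$, and the product rule gives \eqref{eq:Y} because $g'-\lambda(g-1)=bg$. The moment bounds on $\wh N$ give the integrability of $Z$ and the class (D) property of $P^{1-\gamma}$. Hence $(\wh c,\wh\pi,\wh\xi)\in\mathcal{A}^{AAI}$.

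The conditions on $P$ do not involve $\xi$. Passing from $\mathcal{A}$ to $\mathcal{A}^{AAI}$ therefore restricts the supremum in Problem~\ref{prob} to a set of strategies that contains $(\wh c,\wh\pi)$, and leaves their inner infima unchanged. This proves $(i)$.

\smallskip
\textit{Step 3:} (The printed formulas). Let $k(s):=a(T-s)^{-1/(\psi-1)}$, so that $k(0)=1$ and $\mathcal{V}=(w/k(T))^{1-\gamma}/(1-\gamma)$. Since $b>0$,
\[
a(T-s)=1-(\psi-1)\,b\int_0^se^{-my}\dd y<1\qquad\text{for }0<s\le T,
\]
so $k(s)>1$ there. The equation $a'=ma-\delta^\psi$ and Bernoulli's inequality $k^\psi>1+\psi(k-1)$ give, on $(0,T]$,
\[
k'=\frac{mk-\delta^\psi k^\psi}{\psi-1}<b+(b-\delta^\psi)(k-1)\le b+r_m(k-1).
\]
Multiplying by $e^{-r_ms}$ and integrating, we obtain
\[
k(T)<1+b\int_0^Te^{r_m(T-s)}\dd s=\ell(T).
\]
Thus $\widetilde x<w/k(T)$, and so $\widetilde x^{1-\gamma}/(1-\gamma)<\mathcal{V}$. Finally,
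\[
c^\circ_0=\frac{\delta^\psi w}{\ell(T)}<\delta^\psi w<\frac{\delta^\psi w}{a(0)}=\wh c_0 .
\]
Both rates are continuous on $[0,T)$, so they differ on a set of positive $\dd t\otimes\dd\mathbb{P}$-measure. Theorem~\ref{thm:main}$(iii)$ completes the proof of $(ii)$. \qed

\end{document}
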